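# Strategy Proof Mechanisms for Facilities of Capacity Two in Euclidean and Manhattan Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Walsh (2020a) asked whether an anonymous, Pareto optimal and strategy proof mechanism can locate two facilities of capacity two for four agents in two or more dimensions. We settle this question for Euclidean and Manhattan distances, and for any number $m\ge2$ of facilities of capacity two serving $2m$ agents. In dimension two or more, such a deterministic mechanism exists in exactly one case: two facilities in the Manhattan plane. There we construct a mechanism that even minimizes the total distance. It extends to two facilities of any capacity $c\ge2$ serving $2c$ agents, remaining anonymous and strategy proof. Its approximation ratio for the total distance is then $c-1$, which is best possible for deterministic anonymous mechanisms. The four agent impossibility results rest on a fact that holds for every norm in dimension two or more: the three axioms force a mechanism to use the shortest pairing of the agents whenever that pairing is unique. Finally, with strategy proofness in expectation, a single coin flip recovers our guarantees for the total distance in Manhattan space of any dimension.

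## Introduction

When facilities have limited capacity, a mechanism must decide both where to put them and who shares them. On the line, there is a good solution for two facilities of capacity $c$ and $2c$ agents. The InnerPoint mechanism serves the left half of the agents at its rightmost member and the right half at its leftmost member. It is anonymous, Pareto optimal and strategy proof, and it $(c-1)$-approximates the optimal total distance (Aziz et al. 2020; Walsh 2020b). No deterministic, anonymous and strategy proof mechanism has a better ratio (Auricchio, Wang, and Zhang 2024).

Less is known beyond the line. Walsh (2020a, Theorem 5) rules out the three axioms in Euclidean space for capacities of three or more. He singles out four agents and two facilities of capacity two as an open case, and does not treat capacities with Manhattan distances. Auricchio, Clough, and Zhang (2024) consider higher dimensions, but in a model where capacity is insufficient and agents compete for places.

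We show that the impossibility extends to the open Euclidean case, but that it cannot be extended to the Manhattan plane. There, a simple mechanism satisfies all three axioms and is optimal for the total distance. This exception is isolated. It disappears if we add a third dimension or a third facility, or switch to any $\ell_p$ distance with $1<p<\infty$. Our main contributions are the new mechanism, a theorem showing that the axioms force the shortest pairing, and the impossibility in three Manhattan dimensions.

## Formal Background

There are $m\ge2$ facilities, each of capacity $c\ge2$, and $mc$ agents, so no capacity is spare. Agent $i$ is at $x_i\in\mathbb R^d$, and distances are given by a norm. A *solution* locates the facilities in $\mathbb R^d$ and assigns $c$ agents to each. A *mechanism* maps each profile $x$ of reports to a solution. Mechanisms are deterministic unless we say otherwise. We write $D_i(x)$ for the distance from $x_i$ to the facility assigned to $i$.

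A mechanism is *strategy proof* iff no agent can bring their assigned facility closer by mis-reporting. It is *Pareto optimal* iff no other solution ever shortens one agent's distance without lengthening another's. It is *anonymous* iff permuting the reports permutes the locations at which the agents are served. Our impossibility results need only a consequence of anonymity, *equal treatment*: agents reporting the same location travel the same distance. A mechanism *$\rho$-approximates* the total (maximum) distance iff this is always at most $\rho$ times the optimum.

The *interval* between $a$ and $b$ is
$$I(a,b)=\{w:\|a-w\|+\|w-b\|=\|a-b\|\}.$$
It is compact and convex. With Manhattan distances, it is the box with opposite corners $a$ and $b$. With a strictly convex norm, such as the Euclidean norm or $\ell_p$ for $1<p<\infty$, it is the segment $[a,b]$.

Fix the reports of all agents but $i$. The *options* of $i$ are the locations at which $i$ is served under some report. Option sets, and arguments about their holes, are standard tools (Barberà and Peleg 1990; Lu et al. 2010; Fotakis and Tzamos 2014).

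**Lemma 1.** *In a strategy proof mechanism:*

*(a) Agent $i$ is served at an option nearest to $x_i$. Hence $D_i$ is 1-Lipschitz in $x_i$, and the options form the closed set of reports at which $D_i=0$.*

*(b) If $q$ is an option, and every $y\in[p,q]$ has a nearest option in $[p,y]$, then every point of $[p,q]$ is an option.*

**Proof:** Part (a) restates strategy proofness. For (b), suppose $y\in[p,q]$ is not an option, and let $y'$ be the first option after $y$ on the segment. A point just before $y'$ is closer to $y'$ than to any option earlier on the segment. This contradicts the hypothesis. ⋄

## Two Facilities in the Manhattan Plane

We start with two facilities and Manhattan distances. The following notation and two lemmas apply in any dimension.

Let $l_j\le u_j$ be the $c$th and $(c+1)$th smallest of the agents' $j$th coordinates. The *gap* in coordinate $j$ is $g_j=u_j-l_j$, and the *median box* is $K=\prod_j[l_j,u_j]$. If $g_j>0$, coordinate $j$ divides the agents into two halves, which we call its *split*. The point of $K$ nearest to $x_i$ is a corner $h_i$, the *home* of agent $i$. For every $w\in K$,
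$$\|x_i-w\|=\|x_i-h_i\|+\|h_i-w\|.$$
Let $H=\sum_i\|x_i-h_i\|$.

**Lemma 2.** *Divide the agents into two groups of size $c$. For $g_j>0$, let $r_j$ be the least number of swaps that turn this division into the split of coordinate $j$. Any solution with these groups has total distance at least*
$$\frac{H}{c-1}+2\sum_{j:\,g_j>0} r_jg_j .$$
*For $c=2$, the best solution with these groups attains the bound.*

**Proof:** The total distance is the sum over coordinates $j$ of the integral over $t\in\mathbb R$ of the number of agents separated from their facility by the threshold $t$ in coordinate $j$. A group with $k$ members below $t$ contributes at least $\min(k,c-k)$. Equality holds for almost all $t$ if its facility is at a coordinate-wise median of the group.

For $t\in(l_j,u_j)$, this minimum is $r_j$ for each group. For $t\notin[l_j,u_j]$, let $k(t)\le c-1$ be the number of agents separated from $K$ by $t$. These numbers, integrated over $t$ and summed over $j$, give $H$. If $k(t)\ge1$, some group has members on both sides of $t$, and so contributes at least $1\ge k(t)/(c-1)$. For $c=2$, the two minima sum to exactly $k(t)$. ⋄

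**Lemma 3.** *Fix the reports of $2c-1$ agents, and put the origin at their coordinate-wise median. Let $B$ be the box whose $j$th side runs from the $(c-1)$th to the $(c+1)$th smallest of their $j$th coordinates. Write $\hat y$ for the point of $B$ nearest to $y$.*

*(a) If the last agent reports $y$, then $K=I(0,\hat y)$ and this agent's home is $\hat y$. When $\hat y_j\ne0$, the split of coordinate $j$ depends only on the sign of $\hat y_j$.*

*(b) If this agent is truly at $a$ and is served at $w\in B$, call $|a_j|-|a_j-w_j|$ the saving in coordinate $j$. The saving is at most $|\hat a_j|$, with equality if $w_j=\hat a_j$. It can be positive only if $w_j\hat a_j>0$.*

**Proof:** The two middle values in coordinate $j$ are $0$ and $\hat y_j$. If $\hat y_j>0$, the lower half consists of the other agents whose coordinate is at most $0$. The case $\hat y_j<0$ is symmetric. Part (b) holds because the $j$th side of $B$ contains $0$, and $\hat a_j$ is its point nearest to $a_j$. ⋄

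The agent travels $\|a\|$ minus the sum of the savings, and so wants this sum to be large.

### Anonymity and Strategy Proofness

Now let $d=2$. If both gaps are positive, opposite corners of $K$ are home to equally many agents. Say the south-west and north-east corners have $n_+$ agents each, and the other two corners have $n_-=c-n_+$ each. The **Diagonal** mechanism is as follows.

- If a gap is zero, serve every agent at home.
- Otherwise, put the facilities at the south-west and north-east corners if $n_+\ge n_-$, and at the other two corners if not. Agents whose home has a facility use it. Every other agent uses the facility reached from their home along the shorter side of $K$, going horizontally if $K$ is a square.

In the first case, $K$ is a point, or a segment with $c$ homes at each end. In the second, the two corners without a facility send their agents to different facilities. Each facility therefore serves exactly $c$ agents.

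On a horizontal line, Diagonal is InnerPoint. Always using the south-west and north-east corners would give a percentile mechanism (Sui, Boutilier, and Sandholm 2013), which fails Pareto optimality. The new point is that the diagonal can be chosen by majority without creating an incentive to lie.

**Theorem 1.** *In the Manhattan plane, with two facilities of capacity $c\ge2$ and $2c$ agents, Diagonal is anonymous and strategy proof.*

**Proof:** Where an agent is served depends only on their own report and the multiset of reports. This gives anonymity.

Consider an agent at $a$, in the notation of Lemma 3. If a sincere report has them served at $\hat a$, they obtain the largest possible saving in both coordinates. Otherwise, $\hat a$ lies in an open quadrant, and the facilities are at $(\hat a_1,0)$ and $(0,\hat a_2)$. The agent then saves $\max(|\hat a_1|,|\hat a_2|)$.

To save more by reporting $y$, the agent needs positive savings in both coordinates. They must therefore be served in the same open quadrant as $\hat a$. The only corner of $I(0,\hat y)$ that can lie there is $\hat y$. But if $\hat y$ is in this quadrant, both splits are as before, and so are $n_+$ and $n_-$. The facilities are then at $(\hat y_1,0)$ and $(0,\hat y_2)$, and neither is at $\hat y$. ⋄

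### Total Distance

**Theorem 2.** *In the same setting, Diagonal $(c-1)$-approximates the total distance, and no deterministic anonymous mechanism does better. For $c=2$, Diagonal minimizes the total distance and is Pareto optimal.*

**Proof:** If a gap is zero, the total distance is $H$, and Lemma 2 gives the ratio. Otherwise, the total distance is
$$H+2\min(n_+,n_-)\min(g_1,g_2).$$
Turning one split into the other takes $\min(n_+,n_-)$ swaps. Hence $r_1+r_2\ge\min(n_+,n_-)$ for every division into groups, and Lemma 2 again gives the ratio. For $c=2$ the ratio is 1, and a solution of minimum total distance is Pareto optimal.

The lower bound follows the argument on the line of Auricchio, Wang, and Zhang (2024, Theorem 7). Put $c+1$ agents at one point and $c-1$ agents at another point at distance 1. The optimum is 1. By equal treatment, the first $c+1$ agents all travel the same distance $t$. Each remaining agent shares a facility with one of them, and so travels at least $1-t$. The total is at least $(c+1)t+(c-1)(1-t)\ge c-1$. ⋄

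Thus the second Manhattan dimension costs nothing in the approximation ratio. Pareto optimality of Diagonal, however, is special to $c=2$. With $c=3$, put three agents at $(-1,-1)$ and the others at $(0,1)$, $(1,0)$ and $(1,1)$. Diagonal serves the last three at $(0,0)$, which is dominated by $(1,1)$.

### Maximum Distance

**Theorem 3.** *In the Manhattan plane, with four agents and two facilities of capacity two, Diagonal 2-approximates the maximum distance.*

**Proof:** If two agents report the same point, it is their home, and Diagonal serves them there. By strategy proofness, no agent therefore travels farther than the distance to any other agent. The distance to their partner in an optimal solution is at most twice the optimal maximum distance. ⋄

This is the ratio that InnerPoint achieves on the line (Aziz et al. 2020).

## Pareto Optimality with Four Agents

We turn to four agents, two facilities of capacity two, and an arbitrary norm. There are three ways to pair the agents. The *length* of a pairing is the sum of the distances within its two pairs, and the optimal total distance is the shortest length.

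Pareto optimality alone says little about the pairing. Even two agents at the same point can be separated: put a facility on each of two other agents that are equally far from them. So we cannot simply park one pair far away and study a single facility.

Call a mechanism *thrifty* iff:

1. each facility lies in the interval between its two agents; and
2. whenever one pairing is strictly shorter than both others, the mechanism uses it.

A mechanism that minimizes the total distance is thrifty. A Pareto optimal mechanism satisfies the first condition.

Define the *slack* of two agents as
$$\lambda_{ij}(x)=D_i(x)+D_j(x)-\|x_i-x_j\|.$$
Under the first condition, paired agents have zero slack. The next lemma uses an alternating sum over a rectangle of profiles, a device familiar from the study of budget balance (Walker 1980).

**Lemma 4.** *In a strategy proof mechanism, let $x_i'$ and $x_j'$ be within $\varepsilon$ of $x_i$ and $x_j$. Suppose $\lambda_{ij}=0$ at the three profiles obtained from $x$ by moving $i$ to $x_i'$, moving $j$ to $x_j'$, or both. Then $|\lambda_{ij}(x)|\le6\varepsilon$.*

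**Proof:** If $F$ is 1-Lipschitz in one of its two arguments, then
$$|F(x_i,x_j)-F(x_i',x_j)-F(x_i,x_j')+F(x_i',x_j')|\le2\varepsilon .$$
Each of the three terms of $\lambda_{ij}$ is such a function. ⋄

**Theorem 4.** *For any norm on $\mathbb R^d$ with $d\ge2$, every Pareto optimal and strategy proof mechanism with equal treatment for four agents and two facilities of capacity two is thrifty.*

**Proof:** Let $\Delta(x)$ be the length of the shorter of the other two pairings minus the length of $\{1,2\},\{3,4\}$. Moving an agent along the segment towards their partner in this pairing does not decrease $\Delta$. Call $x$ *bad* iff $\Delta(x)>0$ but agents 1 and 2 are not paired. By relabelling, it suffices to show that no profile is bad.

At a bad profile, $\lambda_{12}+\lambda_{34}\ge\Delta>0$. If both slacks were non-negative, serving $\{1,2\}$ and $\{3,4\}$ at suitable points of their segments would be a Pareto improvement. Hence
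$$\text{one of }\lambda_{12},\lambda_{34}\text{ is negative, and the other exceeds }\Delta. \tag{1}$$

*We first make two partners coincide.* Start from a bad profile, and let $\varepsilon$ be one sixth of its $\Delta$. Let $\{i,j\}$ be the pair whose slack exceeds $\Delta\ge6\varepsilon$. If $\|x_i-x_j\|>2\varepsilon$, consider moving $i$, $j$ or both by $\varepsilon$ towards the other. By Lemma 4, one of these three profiles is bad. Its $\Delta$ is no smaller, and the pairing $\{1,2\},\{3,4\}$ is shorter by at least $\varepsilon$.

Repeating this, we reach a bad profile where the pair with slack above $6\varepsilon$ has $\|x_i-x_j\|\le2\varepsilon$. One of these agents, say $i$, travels more than $3\varepsilon$. Move $i$ to $x_j$. Agent $i$ still travels a positive distance, and so is not paired with $j$. After relabelling, we have a bad profile $(z,a,b,b)$.

At any bad profile of this form, agents 3 and 4 travel the same distance $t$, and
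$$\Delta=\|z-b\|+\|a-b\|-\|z-a\|,\qquad \lambda_{34}=2t,\qquad \lambda_{12}=\Delta-2t .$$
By (1), $t>\Delta/2$. Also $t\le\|z-b\|$, since one of the agents at $b$ is paired with the agent at $z$. If $z\in[a,b]$, then $\Delta=2\|z-b\|$, and these bounds conflict. So $z\notin[a,b]$, and in particular $z\ne a$.

*We now move to a bad profile with $z\in[a,b]$.* The points $b$ and $b^*=2z-a$ lie outside the compact convex set $I(z,a)$. As $d\ge2$, some polygonal path joins them outside this set. Let $\delta>0$ be the minimum of $\Delta(z,a,y,y)$ over $y$ on the path. Put $\varepsilon=\delta/20$, and divide the path into steps of length at most $\varepsilon$. We will only move agents 1 and 2 towards each other, and agents 3 and 4 along the path. So $\Delta\ge20\varepsilon$ at each profile $(z,a,b,b)$ that we reach. There are two cases.

In the first case, $t>3\Delta/4$. Then $\lambda_{12}<-10\varepsilon$, and so $\|z-a\|>10\varepsilon$. By Lemma 4, moving agent 1, agent 2 or both by $\varepsilon$ towards the other gives another bad profile.

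In the second case, $t\le3\Delta/4$. Let $b'$ be the next point on the path. We claim that $(z,a,b',b')$ is bad. If not, $D_4=0$ there. At $x'=(z,a,b',b)$, we then have $D_4\le\varepsilon$ and $|D_3-t|\le\varepsilon$. Hence
$$0<t-2\varepsilon\le\lambda_{34}(x')\le t+2\varepsilon<\Delta-2\varepsilon\le\Delta(x').$$
So $x'$ is bad but violates (1). This proves the claim.

The first case can occur only finitely often. We therefore reach a bad profile with agents 3 and 4 at $b^*$. There $z\in[a,b^*]$, which is impossible. ⋄

## Two Facilities in Euclidean Space

We can now answer Walsh's question. After Theorem 4, what remains is close to the impossibility for one facility and an even number of agents due to Peters, van der Stel, and Storcken (1992). We give a direct argument that covers every strictly convex norm.

**Theorem 5.** *For any strictly convex norm on $\mathbb R^d$ with $d\ge2$, no mechanism for four agents and two facilities of capacity two is Pareto optimal, strategy proof and satisfies equal treatment.*

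**Proof:** Such a mechanism is thrifty by Theorem 4. Keep agents 3 and 4 at the origin. Whenever $0\notin[x_1,x_2]$, pairing 1 with 2 is strictly shortest, so they are served on $[x_1,x_2]$. The origin is always an option for agent 1 and for agent 2. Indeed, if three agents report it, two of them are paired, and equal treatment makes all three travel zero.

Put agent 2 at a unit vector $a$. Choose unit vectors $v_0=-a,v_1,\dots,v_N=a$ with $\|v_k-v_{k-1}\|<1$ and $v_k\neq -a$ for $k\ge1$. We show by induction that agent 1 has an option $a+rv_k$ with $r>0$. For $k=0$, take the origin. If $a+rv_{k-1}$ is an option, then agent 1 at $a+rv_k$ travels less than $r$. They are served on $[a,a+rv_k]$, and not at $a$. This gives the required option.

Thus some $w=\mu a$ with $\mu>1$ is an option for agent 1. At the profile $(w,a,0,0)$, agents 1 and 2 are served at $w$, so $D_2>0$.

On the other hand, fix agent 1 at $w$. The origin is an option for agent 2, and agent 2 at any $y\in[w,0]$ is served in $[w,y]$. By Lemma 1(b), $a$ is an option for agent 2. So $D_2=0$, a contradiction. ⋄

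## Two Facilities in Higher Dimensional Manhattan Space

Manhattan distances decompose by coordinate, so one might expect Diagonal to extend to more dimensions. The obstacle is that three coordinates can split four agents in three different ways.

By Lemma 2, the length of a pairing is $H$ plus twice the gaps of the coordinates whose split is *not* that pairing. So the shortest pairing is the one whose own coordinates have the largest total gap.

We need some control over ties. Say that $i$ *selects* $j$ by a move $v$ iff, for all small $\varepsilon>0$, replacing $x_i$ by $x_i+\varepsilon v$ makes the pairing containing $\{i,j\}$ strictly shortest. Say that $i$ and $j$ *select each other* iff each has such a move, and making both moves together has the same effect.

**Lemma 5.** *In a thrifty and strategy proof mechanism:*

*(a) If $i$ can select $j$, then $i$ has a nearest option in $I(x_i,x_j)$.*

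*(b) If $i$ and $j$ select each other, then $\lambda_{ij}=0$.*

*(c) Let $x'$ differ from $x$ only in agent $j$, with $x_j\in I(x_i,x_j')$. If $i$ selects $j$ by the same move at both profiles, then $D_i(x)\le D_i(x')$.*

**Proof:** For (a), take a limit point, as $\varepsilon\to0$, of the facility serving $i$ after the move. For (b), let $\varepsilon\to0$ in Lemma 4.

For (c), let $y=x_i+\varepsilon v$. With $i$ at $y$, the two agents are paired at both profiles. Since $D_j$ is 1-Lipschitz in $x_j$, replacing $x_j$ by $x_j'$ increases $D_i$ by at least
$$\|y-x_j'\|-\|y-x_j\|-\|x_j-x_j'\|.$$
This tends to zero as $\varepsilon\to0$. ⋄

**Theorem 6.** *In Manhattan space with $d\ge3$, no mechanism for four agents and two facilities of capacity two is thrifty and strategy proof. Hence no strategy proof mechanism, anonymous or not, minimizes the total distance. Nor is any mechanism with equal treatment both Pareto optimal and strategy proof.*

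**Proof:** The last claim follows from the first and Theorem 4. Suppose a thrifty and strategy proof mechanism exists. If all agents lie in the span of three coordinate axes, so do the facilities. We may therefore take $d=3$.

In every profile below, coordinate $j$ splits $\{j,4\}$ from the other two agents whenever $g_j>0$. So the shortest pairing matches agent 4 with the $j$ for which $g_j$ is largest. Unless stated otherwise,
$$x_2=(0,9,-9),\qquad x_3=(-9,-9,9).$$

*Step 1: three equal gaps.* Let $s\in[1,2]$, $\alpha\in[s,9]$ and $\tau=(\tau_2,\tau_3)\in[-3,3]^2$. We claim that
$$D_4=s\quad\text{when}\quad x_1=(\alpha,\tau_2,\tau_3),\quad x_4=(s,\tau_2+s,\tau_3+s). \tag{2}$$

First put agent 2 at $(0,\tau_2+s,-9)$ and agent 3 at $(0,-9,\tau_3+s)$ instead. All three gaps equal $s$, and the following moves are available.

- Agent 4 selects $j$ by decreasing the two coordinates other than $j$.
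- Agent 1 selects 4 by increasing coordinates 2 and 3, selects 3 by decreasing coordinate 2, and selects 2 by decreasing coordinate 3.
- Agent 2 selects 1 by increasing coordinate 1 and decreasing coordinate 2.
- Agent 3 selects 1 by increasing coordinate 1 and decreasing coordinate 3.

Opposite moves can be made together, so Lemma 5(b) gives $\lambda_{12}=\lambda_{13}=\lambda_{14}=0$. Every pairing has length equal to the total distance, so the other three slacks vanish too. Hence
$$D_4=\tfrac12\big(\|x_4-x_1\|+\|x_4-x_2\|-\|x_1-x_2\|\big)=s,\qquad D_1=\alpha .$$

Now move agent 2, and then agent 3, out to their usual positions. The gaps do not change, and the moves of agents 1 and 4 remain available. Lemma 5(c) gives $D_4\ge s$ and $D_1\ge\alpha$. Lemma 5(b) gives $D_1+D_4=\alpha+s$. This proves (2).

*Step 2: agents 1 and 4 in a common plane.* Let $x_1=(s,p)$ and $x_4=(s,q)$, where $s\in[1,2]$, $p,q\in[-5,5]^2$, and $p\le q\le p+(s,s)$ coordinate-wise. We index the coordinates of this plane by 2 and 3, with unit vectors $e_2$ and $e_3$. Write $\sigma(p)=p_2+p_3$.

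Agents 1 and 4 select each other by moving towards each other, so $\lambda_{14}=0$. We can thus define
$$L(p,q)=\sigma(p)+D_1=\sigma(q)-D_4 .$$
By Lemma 1(a), $L$ is non-decreasing in $p$ and in $q$.

It is also jointly continuous in $(s,p,q)$. Two nearby profiles of this kind are joined by a few short moves of one agent at a time that preserve $\lambda_{14}=0$. (To raise $s$, move agent 1 first.) Each such move changes $D_1$ and $D_4$ by at most twice its length.

Call $w$ a *meeting point* of $(p,q)$ iff $p\le w\le q$ and $L(p,w)=L(w,q)=\sigma(w)$. The equations say that $(s,w)$ is an option for both agents. Limits of meeting points are meeting points, even when $s$ varies. If both coordinates of $q-p$ are less than $s$, the two agents are paired, and their facility gives a meeting point. By taking limits, every $(p,q)$ has one. Monotonicity gives, for a meeting point $w$,
$$L(p',q')=\sigma(w)\quad\text{whenever}\quad p\le p'\le w\le q'\le q. \tag{3}$$
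In particular, $(s,w)$ is a nearest option for both agents.

Let $Q(\tau)=(\tau,\tau+(s,s))$. By (2), its meeting points satisfy $\sigma(w)=\sigma(\tau)+s$. We need three facts, for $\tau\in(-3,3)^2$. The first also holds with coordinates 2 and 3 exchanged.

**(A)** *If $L(\tau,\tau+(s,s)-\delta e_3)=\sigma(\tau)+s$ for all small $\delta>0$, then $\tau+se_2$ is a meeting point of $Q(\tau)$.*

Let $w^\delta$ be a meeting point of $Q(\tau-\delta e_3)$, so that $\sigma(w^\delta)=\sigma(\tau)+s-\delta$. If $w^\delta\ge\tau$, then (3) contradicts the hypothesis. So $w^\delta_3\in[\tau_3-\delta,\tau_3)$, and $w^\delta\to\tau+se_2$.

**(B)** *At least one of $\tau+se_2$ and $\tau+se_3$ is a meeting point of $Q(\tau)$.*

A meeting point other than $\tau+se_3$ has $w_3<\tau_3+s$. By (3), the hypothesis of (A) then holds.

**(C)** *The points $se_2$ and $se_3$ are not both meeting points of $Q(0)$.*

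Suppose they are. By (B), $-se_j$ is a meeting point of $Q((-s,-s))$ for some $j$. Identify the points on axis $j$ with real numbers. Then $L(-s,0)=-s$ and $L(0,s)=s$.

On this axis, Lemma 1(b) gives two implications for $p\le y\le q$. If $L(p,q)=q$, then $L(p,y)=y$. If $L(p,q)=p$, then $L(y,q)=y$. Hence
$$L(-s/2,0)=-s/2,\qquad L(0,s/2)=s/2 .$$
Let $w$ be a meeting point of $(-s/2,s/2)$. If $w\ge0$, the first implication gives $L(-s/2,0)=0$. If $w\le0$, the second gives $L(0,s/2)=0$. Both are contradictions.

*Step 3: an option for agent 4.* Put $x_1=(9,0,0)$, and let $O$ be the option set of agent 4. We show that $(0,1,1)\in O$. By (2), the distance from $(s,s,s)$ to $O$ is $s$ for all $s\in[1,2]$.

By (C), one of $e_2$ and $e_3$ is not a meeting point of $Q(0)$ when $s=1$. Suppose it is $e_2$. The other case is the same, with coordinates 2 and 3 exchanged and agent 3 in place of agent 2. By continuity, there is $\eta\in(0,1)$ such that $se_2$ is not a meeting point of $Q(0)$ for any $s\in[1,1+\eta)$.

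For these $s$, no point of $O$ nearest to $(s,s,s)$ has third coordinate below $s$. Otherwise, agent 4 at $(s,s,s-\delta)$ would travel at most $s-\delta$ for all small $\delta>0$. By Lemma 5(c), this would remain true after moving agent 1 to $(s,0,0)$. Then $L(0,(s,s-\delta))\ge s$, with equality by monotonicity. By (A), $se_2$ would be a meeting point.

At $(1,1,1)$, agent 4 can select agent 2. By Lemma 5(a), there is a nearest option
$$w=(1-u,\,1+v,\,1-r),\qquad u,v,r\ge0,\quad u+v+r=1 .$$
We have just shown that $r=0$. If $v>0$, take $s$ with $1<s<1+\min(v,\eta)$. The distance from $(s,s,s)$ to $w$ is
$$(s-1+u)+(1+v-s)+(s-1)=s .$$
So $w$ is a nearest option with third coordinate $1<s$, which is impossible. Hence $v=0$ and $w=(0,1,1)$.

*Step 4: a symmetric profile.* Keep $x_1=(9,0,0)$ and put $x_4=(0,1,1)$, so that $D_4=0$. The gaps are $0$, $1$ and $1$. Agent 4 selects agent 2 by decreasing coordinate 3, and selects agent 3 by decreasing coordinate 2. Move agent 2 in to $(0,1,0)$, and then agent 3 in to $(-9,0,1)$. The gaps and these moves are unaffected. By Lemma 5(c), $D_4=0$ at
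$$x^*=\big((9,0,0),\ (0,1,0),\ (-9,0,1),\ (0,1,1)\big).$$

This conclusion holds for *every* thrifty and strategy proof mechanism. The class of such mechanisms is preserved by isometries and by relabelling agents. The isometry $(y_1,y_2,y_3)\mapsto(-y_1,y_2,1-y_3)$ exchanges $x_1^*$ with $x_3^*$, and $x_2^*$ with $x_4^*$. Therefore $D_2(x^*)=0$ as well.

But at $x^*$, agents 2 and 4 select each other by moving towards each other. Lemma 5(b) gives $D_2+D_4=1$, a contradiction. ⋄

## Three or More Facilities

For three or more facilities, Walsh (2020b, Theorem 5) gives an impossibility on the line, derived from a characterization of InnerPoint. The result below is essentially his, and uses his profile. We include a direct proof because we assume only equal treatment.

**Theorem 7.** *With $m\ge3$ facilities of capacity two and $2m$ agents, in Euclidean or Manhattan space of any dimension, no mechanism is Pareto optimal, strategy proof and satisfies equal treatment.*

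**Proof:** Put all agents on the first axis. Pareto optimality puts each facility on the segment between its two agents. Place a positive even number of agents at 0, a positive even number at 20, one agent at $a\in(0,20)$, and one agent $j$ at $y\in[a,20]$.

If $y<20$, then $j$ is not paired with an agent at 20. Suppose otherwise, and let their facility be at $w\geq y$. By parity, another agent at 20 is paired with an agent $k$ at $0$ or $a$. By equal treatment, that facility is also at $w$. Serving the two agents at 20 together at 20, and serving $j$ and $k$ at $y$, is a Pareto improvement.

The point $a$ is an option for $j$, since all agents can then travel zero. So is 20. To see this, let $y=20$. If no two agents at 20 were paired, two of them would be paired with agents at 0, and re-pairing these four would be an improvement. So some agents at 20 travel zero, and by equal treatment all do.

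It follows that $j$ is always served in $[a,y]$. By Lemma 1(b), $j$ always travels zero.

Now put the two middle agents at 10 and 11, and apply these facts and their mirror images. Both agents travel zero, so they are not paired together. The agent at 11 must be paired with one at 0, and the agent at 10 with one at 20. Hence all agents at 0 travel 11, and all agents at 20 travel 10. By parity, some agent at 0 is paired with one at 20. Their distances sum to 21 rather than 20, a contradiction. ⋄

Theorems 1, 2, 5, 6 and 7 together give the classification.

**Theorem 8.** *Consider $m\ge2$ facilities of capacity two and $2m$ agents in Euclidean or Manhattan space of dimension $d\ge2$. A deterministic, anonymous, Pareto optimal and strategy proof mechanism exists iff distances are Manhattan, $d=2$ and $m=2$. The same holds with equal treatment in place of anonymity.*

## Other Mechanisms for Manhattan Space

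The impossibility in Theorem 6 depends on determinism. Consider two facilities of capacity $c$ in Manhattan space of any dimension.

The **CoinFlip** mechanism groups the coordinates with positive gap according to their split. It takes the class $J$ with the largest total gap, breaking ties by the smallest coordinate index. The two halves of this split are served by the two facilities. In each coordinate $j\in J$, each facility takes the home coordinate of its half. In the other coordinates, both facilities take $l_j$ if a fair coin shows heads, and both take $u_j$ if it shows tails. If all gaps are zero, both facilities are at the single point $K$.

**Theorem 9.** *In Manhattan space of any dimension, with two facilities of capacity $c\ge2$ and $2c$ agents, CoinFlip is strategy proof in expectation. For each outcome of the coin, it is anonymous and $(c-1)$-approximates the total distance. For $c=2$, it always minimizes the total distance and so is Pareto optimal.*

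**Proof:** Anonymity is immediate. The total distance is $H+c\sum_{j\notin J}g_j$. By the choice of $J$, every division into groups has $\sum_j r_jg_j\ge\sum_{j\notin J}g_j$. As $c\le2(c-1)$, Lemma 2 gives the ratio.

Consider an agent at $a$, in the notation of Lemma 3. A sincere report gives gaps $|\hat a_j|$ and expected total saving
$$\tfrac12\sum_j|\hat a_j|+\tfrac12\sum_{j\in J}|\hat a_j| .$$
Suppose a report $y$ leads to the class $J'$. Only coordinates in $P=\{j:\hat y_j\hat a_j>0\}$ can give a positive saving. So the expected total saving is at most
$$\tfrac12\sum_{j\in P}|\hat a_j|+\tfrac12\sum_{j\in J'\cap P}|\hat a_j| .$$
Coordinates in $P$ have the same splits as under the sincere report. Hence $J'\cap P$ lies within one sincere class, and its sum is at most that of $J$. The agent does not gain. ⋄

## Conclusions

For two or more facilities of capacity two with no spare capacity, we have determined when deterministic mechanisms in Euclidean or Manhattan space of dimension at least two can be anonymous, Pareto optimal and strategy proof. Walsh's Euclidean impossibility does extend to four agents. The Manhattan plane with two facilities is the only exception, and there the three axioms are compatible with the optimal total distance. In higher Manhattan dimensions, one random bit restores this guarantee for two facilities, with strategy proofness in expectation.

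Some questions remain open. Diagonal has the best anonymous ratio for every capacity, but we do not know whether another mechanism satisfies all three axioms in the Manhattan plane when $c\ge3$. Theorem 4 applies to every norm, and may help to decide which other norms admit a four agent mechanism. The space $\ell_\infty^3$ is a natural next case.
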